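# Extremality of the Cycle for the Spectral Gap at Given Kemeny Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that, for all large $n$, the directed cycle with equal rates is the only $n$-state Markov chain which minimizes the product of the spectral gap and Kemeny's constant. The proof averages the triangle inequality for hitting times over a polygon attached to an eigenvector.

---

## I) Description of the bound; statement of the problem.

Let $L$ be an irreducible Markov generator on a set $E$ of $n\ge2$ points. For a stochastic matrix $P$ we take $L=P-I$. Denote by $\lambda_1,\dots,\lambda_{n-1}$ the nonzero eigenvalues of $-L$, and by $\gamma=\min_j\operatorname{Re}\lambda_j$ the spectral gap. One has $\det(xI-L)=\sum_{i\ge1}\sigma_ix^i$, where $\sigma_i$ is the total weight of the $W$-graphs (spanning forests) with $i$ roots. The ratio

$$K=\frac{\sigma_2}{\sigma_1}=\sum_j\frac1{\lambda_j}$$

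is Kemeny's constant, the mean time needed to reach a target drawn from the invariant law.

For a reversible chain the $\lambda_j$ are positive, so that $\gamma K\ge1$. B. Delyon [1] bases his convergence proof for simulated annealing on this inequality. He adds, in a parenthesis, that $\sigma_1/\sigma_2$ also yields a bound on the real parts for a general chain, but he does not state one. This leads to the following question:

*What is the best lower bound for $\gamma$ in terms of $\sigma_1/\sigma_2$, and which chains attain it?*

We call *uniform cycle* a chain whose only jumps, for some numbering of $E$, are $j\to j+1 \pmod n$, all with the same rate $q$. It has $\gamma=2q\sin^2(\pi/n)$ and $K=(n-1)/(2q)$.

**Theorem 1:** *There are absolute constants $n_0$ and $K_0$ with the following properties.*

*(a) If $n\ge n_0$, then*

$$\gamma K\ \ge\ (n-1)\sin^2\frac\pi n ,$$

*with equality if and only if the chain is a uniform cycle.*

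*(b) If $n\le7$, then $\gamma K\ge1$. For every $n$,*

$$\gamma K\ \ge\ \min\Big\{1,\ \sin\frac\pi n\,\sqrt{6-4\sin^2\frac\pi n}\Big\}.$$

*(c) Let $P$ be an irreducible stochastic matrix, of any size, with $K\ge K_0$. Then every eigenvalue $\zeta\ne1$ of $P$ satisfies*

$$\operatorname{Re}\zeta\ \le\ \cos\frac{2\pi}{2K+1}.$$

*Equality occurs for some $\zeta$ if and only if $P$ is a cyclic permutation matrix.*

**Remark 1:** The uniform cycle violates the reversible bound $\gamma K\ge1$ as soon as $n\ge9$. We expect that one may take $n_0=9$, but we have not proved this, nor have we computed $n_0$ and $K_0$. For $8\le n<n_0$, part (b) gives the best constant only up to the factor $\pi/\sqrt6<1.29$.

**Remark 2:** The best earlier bound known to us is $\gamma K\ge\sin(\pi/n)$, which is asymptotically $\pi$ times too small. It combines Seneta's inequality $K|\lambda_j|\ge1$ [2] with the sector theorem of Dmitriev and Dynkin [3], $\operatorname{Re}\lambda_j\ge|\lambda_j|\sin(\pi/n)$. The recent refinements of the sector theorem [4, 5] involve cycle affinities and winding numbers, and not $K$. Borkar and Miclo [6] minimize $K$ when the invariant law and the mean jump rate are fixed, and also find cycles. Kemeny's constant and the relaxation time are compared on nonreversible examples in [7].

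## II) Some properties of the inverse generator.

**Notations:** The invariant law is $p$, and a function $g$ is *centered* if $p(g)=0$. We use the scalar product $\langle g,g'\rangle=\sum_xp_x\bar g_xg'_x$ and its norm. We put $\theta_n=\pi/n$ and, for $n\ge3$, $t=\tan\theta_n$.

Let $Z$ be the inverse of $-L$ on centered functions, extended by $Z1=0$. Write

$$Zg(x)=\sum_yz(x,y)\,p_y\,g_y,\qquad Z=S+iA,$$

with $S$ and $A$ self-adjoint. The kernel $z$ is real, and centered in each variable.

The function $z(y,y)-z(\cdot,y)$ vanishes at $y$, and its image by $L$ equals $-1$ away from $y$. Hence it is the mean hitting time $H(\cdot,y)$ of $y$, and

$$(1)\qquad H(x,y)=z(y,y)-z(x,y),\qquad K=\operatorname{tr}Z=\sum_yp_yz(y,y)=\sum_yp_yH(x,y).$$

The triangle inequality for hitting times reads

$$(2)\qquad H(x,y)+H(y,k)-H(x,k)=z(y,y)-z(x,y)-z(y,k)+z(x,k)\ \ge\ 0 .$$

The first lemma is classical. It contains the two inequalities quoted in remark 2.

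**Lemma 1:** *(a) We have $z+K\ge0$. The norm of $Z$ on $L^1(p)$ and on $L^2(p)$ is at most $2K$, and $K|\lambda_j|\ge1$.*

*(b) For $n\ge3$, the operators $S\pm tA$ are positive semidefinite. In particular $\operatorname{Re}\lambda_j\ge|\lambda_j|\sin\theta_n$.*

**Proof:** Averaging (2) over $y$ gives $z+K\ge0$. Thus $(z(x,y)+K)p_y/K$ is a stochastic matrix with invariant law $p$, which agrees with $Z/K$ on centered functions. This proves (a).

The flow $c_{xy}=p_xL(x,y)$, $x\neq y$, is a positive combination of simple cycles, and $\langle g,-Lg\rangle=\sum c_{xy}\bar g_x(g_x-g_y)$. By Fourier expansion, a cycle of length $k\le n$ contributes a nonnegative combination of the numbers $1-e^{2\pi ij/k}$. These lie in the sector $\operatorname{Re}\ge t|\operatorname{Im}|$. Replacing $g$ by $Zg$ gives (b). ∎

Part (b) of theorem 1 will come from the following inequality on the whole spectrum.

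**Theorem 2:** *With $w_j=1/\lambda_j$,*

$$\sum_j(\operatorname{Re}w_j)^2+3\sum_j(\operatorname{Im}w_j)^2\ \le\ K^2 .$$

*Equality holds for every uniform cycle.*

**Proof:** Let $s$ and $s'$ be the symmetric and antisymmetric parts of $z$. For three states $x,y,k$, put

$$\omega=s'_{xy}+s'_{yk}+s'_{kx},\qquad\Gamma_1=s_{yy}-s_{xy}-s_{yk}+s_{xk},\qquad\Gamma_2=s_{xx}-s_{xy}+s_{yk}-s_{xk}.$$

Inequality (2) for $(x,y,k)$ and $(k,y,x)$ gives $|\omega|\le\Gamma_1$. Exchanging $x$ and $y$ gives $|\omega|\le\Gamma_2$. Hence $\omega^2\le\Gamma_1\Gamma_2$.

Now draw $x,y,k$ independently with law $p$. Since the kernels are centered, the three terms of $\omega$ are orthogonal. Likewise $s_{xy},s_{yk},s_{xk}$ are orthogonal to each other and to $s_{xx},s_{yy}$. Taking expectations, we get

$$3\operatorname{tr}A^2\ \le\ K^2-\operatorname{tr}S^2 .$$

In an orthonormal basis which makes $Z$ triangular, the diagonals of $S$ and $A$ contain the numbers $\operatorname{Re}w_j$ and $\operatorname{Im}w_j$. The inequality follows.

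For the uniform cycle of rate 1, $2w_j=1+i\cot(\pi j/n)$, and equality follows from $\sum_j\cot^2(\pi j/n)=(n-1)(n-2)/3$. ∎

**Remark 3:** Theorem 2 can be written $\sigma_3/\sigma_1\le\frac23\big(K^2-\sum_j(\operatorname{Re}w_j)^2\big)$. Since the last sum is at least $K^2/(n-1)$, this sharpens the Newton inequality between $\sigma_1,\sigma_2,\sigma_3$ due to Holtz [8].

## III) Estimation of the eigenvalues close to the imaginary axis.

The main step towards theorem 1 is the following estimate. The essential point is that $C$ does not depend on $n$.

**Theorem 3:** *There are absolute constants $\theta_*>0$ and $C$ such that, if $\lambda\neq0$ is an eigenvalue of $-L$ and $\operatorname{Re}\lambda=|\lambda|\sin\theta$ with $0<\theta\le\theta_*$, then*

$$K|\lambda|\ \ge\ (n-1)\sin\theta_n-C\,(\theta-\theta_n).$$

*If moreover $\theta=\theta_n$ and $K|\lambda|\le4$, the chain is a uniform cycle.*

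Since $\theta_n\le\theta$, we get in particular $K|\lambda|\ge\pi-O(\theta)$. Thus the period of a weakly damped mode is at most $(2+O(\theta))K$, whatever the number of states.

We first prove an exact inequality for functions built from a convex polygon (lemma 2). We then show that the eigenvector is close to such a function (lemmas 3 and 4), and that the resulting error is of second order (lemma 5).

**Notations:** For complex numbers, $\xi\times\zeta=\operatorname{Im}(\bar\xi\zeta)$ and $\xi\cdot\zeta=\operatorname{Re}(\bar\xi\zeta)$. Once the states are numbered $1,\dots,n$ (modulo $n$), a centered function $g$ defines a closed polygon with successive sides $p_jg_j$. Its algebraic area is $\mathcal A(g)=\frac12\sum_{j<k}p_jp_k\,g_j\times g_k$.

We use two classical facts (see [9]). The first is the isoperimetric inequality for closed polygons with $n$ sides, simple or not:

$$(3)\qquad 4nt\,\mathcal A(g)\le\Big(\sum_jp_j|g_j|\Big)^2 .$$

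It was applied to generators, for another purpose, in [4]. The second is Hurwitz's formula

$$(4)\qquad \mathcal A(g)=\sum_{k\ne0}\frac{|\hat g(k)|^2}{4\pi k},$$

where the $\hat g(k)$ are the Fourier coefficients of the step function on $[0,1]$ equal to $g_j$ on consecutive intervals of lengths $p_j$.

**Lemma 2:** *Number the states in any way. Let $v_1,\dots,v_n=v_0$ be the vertices, in counterclockwise order, of a strictly convex polygon of area $\mathcal A$ such that $v_{j-1}\times v_j=2\mathcal Ap_j$. Put*

$$F_j=\frac{v_j-v_{j-1}}{p_j},\qquad u_j=\frac{v_j+v_{j-1}}2,\qquad U_j=u_j+\varepsilon_jF_j,$$

*where the $\varepsilon_j$ are real and $|\varepsilon_{j+1}-\varepsilon_j|\le(p_j+p_{j+1})/2$. If $U$ is centered, then*

$$\operatorname{Im}\langle F,ZF\rangle\ \le\ 4\mathcal AK+2\operatorname{Im}\langle U,SF\rangle .$$

**Proof:** Put $m_j=p_jF_j$ and $M_j=(p_j,m_j)\in\mathbb R^3$, and define

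$$D(x,y,k)=\det(M_x,M_y,M_k)=p_x\,m_y\times m_k+p_y\,m_k\times m_x+p_k\,m_x\times m_y .$$

This is $2p_xp_yp_k$ times the algebraic area of the triangle $F_xF_yF_k$. The polygon is $\{v:\ v\times F_j\le2\mathcal A\text{ for all }j\}$. So the $F_j$ are, up to a rotation and a dilation, the successive vertices of its polar polygon. Hence $D(x,y,k)\ge0$ when $x,y,k$ are in cyclic order.

Let $\tau_j=p_1+\dots+p_{j-1}+p_j/2+\varepsilon_j$, extended by $\tau_{j+n}=\tau_j+1$. This sequence is nondecreasing. For $x\ne y$, let $d(x,y)\ge0$ be the increase of $\tau$ from $x$ forward to $y$. Then $d(x,y)+d(y,x)=1$, and $d(x,y)+d(y,k)=d(x,k)$ when $x,y,k$ are in cyclic order.

Multiply (2) by $D(x,y,k)\,d(x,k)$, and sum over all triples $(x,y,k)$ of distinct states in cyclic order. We obtain $\sum_{x\ne y}N(x,y)H(x,y)\ge0$, where, with $]y,x[$ denoting the open forward arc from $y$ to $x$,

$$\begin{aligned}N(x,y)&=\sum_{k\in]y,x[}D(x,y,k)\,\big(d(x,k)+d(k,y)\big)-\sum_{k\in]x,y[}D(x,k,y)\,d(x,y)\\&=d(x,y)\sum_{k\in E}D(x,y,k)+\sum_{k\in]y,x[}D(x,y,k).\end{aligned}$$

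Now $\sum_kM_k=(1,0)$, and

$$\tfrac12(M_x+M_y)+\sum_{k\in]y,x[}M_k=\big(d(y,x)+\varepsilon_y-\varepsilon_x,\ u_x-u_y\big).$$

Therefore $N(x,y)=\det\big(M_x,M_y,(1+\varepsilon_y-\varepsilon_x,\ u_x-u_y)\big)$. Expanding, and using $u_j\times m_j=2\mathcal Ap_j$, we find

$$N(x,y)=p_xp_y\big(4\mathcal A+F_x\times F_y-U_x\times F_y-U_y\times F_x\big).$$

Since $H(x,x)=0$, this expression may be summed against $H$ over all pairs. As $F$ and $U$ are centered, (1) shows that the sum equals $4\mathcal AK-\operatorname{Im}\langle F,ZF\rangle+2\operatorname{Im}\langle U,SF\rangle$. ∎

**Normalizations:** We now take $\lambda$ as in theorem 3. After rescaling time and conjugating if necessary,

$$\lambda=a-ib,\qquad w=1/\lambda=a+ib,\qquad a=\sin\theta,\quad b=\cos\theta .$$

We may suppose $K\le4$, since otherwise there is nothing to prove. Put $\eta=\theta-\theta_n$. By lemma 1, $\eta\ge0$, and $0\le a-bt=O(\eta)$. All constants in $O(\cdot)$ are absolute. We take $\theta_*\le1/8$ small enough, which makes both $\eta$ and $1/n$ small.

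Let $Lf=-\lambda f$ with $\|f\|=1$. Then $f$ is centered and $Zf=wf$. Write $f_j=r_je^{i\varphi_j}$, with any argument if $r_j=0$. Number the states so that $\varphi_1\le\dots\le\varphi_n\le\varphi_1+2\pi$, and set $\varphi_{j+n}=\varphi_j+2\pi$. Finally put

$$\alpha_j=\varphi_{j+1}-\varphi_j,\qquad\ell_j=p_jr_j,\qquad\ell=\sum_j\ell_j\le1 .$$

The next lemma is a quantitative form of the invariant polygon argument of [3]. We apply it to the polygon with sides $p_jf_j$, instead of the convex hull of the $f_j$.

**Lemma 3:** *The three quantities*

$$\sum_j(\alpha_j-2\theta_n)^2,\qquad\sum_j(\ell_j-\ell/n)^2,\qquad\ell^2-4nt\,\mathcal A(f)$$

*are $O(\eta)$.*

**Proof:**

**Step 1, position of the polygon.** For $x\ne y$, choose an integer $y'\equiv y\pmod n$ with $|\varphi_{y'}-\varphi_x|\le\pi$. Let $\chi_j(x,y)$ be the signed number of crossings of the bond $(j,j+1)$, modulo $n$, by the monotone path from $x$ to $y'$. Define $v_j$ by

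$$-\lambda v_j=\sum_{x\ne y}c_{xy}\,\chi_j(x,y)\,f_y .$$

We have $\chi_j-\chi_{j-1}=1_{x=j}-1_{y=j}$, and the flow $c$ is balanced. Hence $-\lambda(v_j-v_{j-1})=p_jLf(j)$, that is, $v_j-v_{j-1}=p_jf_j$.

Let $\varphi\in[\varphi_j,\varphi_{j+1}]$. If $\chi_j(x,y)>0$, then $\varphi_y-\varphi\in[0,\pi]$ modulo $2\pi$. If $\chi_j(x,y)<0$, it lies in $[-\pi,0]$. So $e^{i\varphi}\times(-\lambda v_j)\ge0$, which means

$$(5)\qquad a\,(v_j\times e^{i\varphi})+b\,(v_j\cdot e^{i\varphi})\ge0,\qquad\varphi_j\le\varphi\le\varphi_{j+1}.$$

**Step 2, the sides.** Apply (5) to $v_{j-1}$ at $\varphi=\varphi_j$, multiply by $\ell_j$, and sum over $j$. Since $\sum_j v_{j-1}\cdot(v_j-v_{j-1})=-\frac12\sum_j\ell_j^2$, we get $\sum_j\ell_j^2\le4\mathcal A(f)\tan\theta$. With (3), this gives

$$\sum_j(\ell_j-\ell/n)^2=\sum_j\ell_j^2-\ell^2/n\le4\mathcal A(f)(\tan\theta-t)=O(\eta).$$

**Step 3, the angles.** Define $h(\varphi)=v_j\times e^{i\varphi}$ on $[\varphi_j,\varphi_{j+1}]$, and $h_j=h(\varphi_j)$. The function $h$ is continuous and periodic, and $h''+h$ is the measure with masses $\ell_j$ at the points $\varphi_j$. In particular $\int_0^{2\pi}h=\ell>0$.

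By (5), $ah+bh'\ge0$, so $e^{\varphi\tan\theta}h(\varphi)$ is nondecreasing. Periodicity then gives $h\geq0$ and $\max h\le e^{2\pi\tan\theta}\min h$. Moreover $h'$ has mean zero and total variation $2\ell$ over a period. Consequently $h$ is comparable to $\ell$, and

$$\Delta_j:=\log(h_{j+1}/h_j)=O(\alpha_j).$$

On $[\varphi_j,\varphi_{j+1}]$ we can write $h=|v_j|\cos(\varphi-\psi_j)$ with $|\varphi-\psi_j|<\pi/2$. By (5), $\rho_j:=\varphi_{j+1}-\psi_j\le\theta$. The expression $\Delta_j=\log\cos\rho_j-\log\cos(\alpha_j-\rho_j)$ is nonincreasing in $\rho_j$. Therefore

$$\Delta_j=\Phi(\alpha_j)+\delta_j,\qquad\delta_j\ge0,\qquad\Phi(\alpha)=\log\cos\theta-\log\cos(\alpha-\theta).$$

We have $\Phi''\ge1$, and

$$\Phi(2\theta_n)=-\int_{|\theta_n-\eta|}^{\theta_n+\eta}\tan x\,dx\ \ge\ -4\theta_n\eta .$$

The $\alpha_j$ have mean $2\theta_n$ and the $\Delta_j$ have sum zero. Hence

$$(6)\qquad\sum_j\delta_j+\frac12\sum_j(\alpha_j-2\theta_n)^2\le4\pi\eta .$$

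In particular all $\alpha_j\le1$. Putting $t_j=\tan(\alpha_j/2)$ and $T=\sum_jt_j$, convexity and Taylor's formula give

$$(7)\qquad\sum_j(t_j-t)^2=O(\eta),\qquad 0\le T-nt=O(\eta).$$

**Step 4, the area.** Since $\Phi$ vanishes at $0$ and $2\theta$, we have $\Phi(\alpha_j)=O(\alpha_j|\alpha_j-2\theta|)$, and so $\delta_j=O(\alpha_j)$. Then (6) yields

$$R:=\sum_{\alpha_j>0}\frac{(h_{j+1}-h_j)^2}{\sin\alpha_j}=O\Big(\sum_{\alpha_j>0}\frac{\Delta_j^2}{\alpha_j}\Big)=O\Big(\sum_j\alpha_j(\alpha_j-2\theta)^2+\sum_j\delta_j\Big)=O(\eta).$$

We have $2\mathcal A(f)=\sum_j\ell_jh_j=\int_0^{2\pi}(h^2-h'^2)$. Computing this integral and that of $h$, interval by interval, we get

$$2\mathcal A(f)=\sum_j(h_j^2+h_{j+1}^2)\,t_j-R,\qquad\ell=\sum_j(h_j+h_{j+1})\,t_j .$$

By the Cauchy–Schwarz inequality and (7),

$$\ell^2\le2T\,(2\mathcal A(f)+R)=4nt\,\mathcal A(f)+O(\eta).$$

Together with (3), this proves the last estimate. ∎

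**Lemma 4:** *We have $1-\ell^2=\|r-\ell\|^2=O(\eta)$ and $\sum_j(p_j-1/n)^2=O(\eta)$. If $\eta=0$, the chain is a uniform cycle.*

**Proof:** Consider the real linear form

$$\Lambda_j(\zeta)=\frac{\operatorname{Re}\big(\zeta e^{-i(\varphi_j+\alpha_j/2)}\big)}{\cos(\alpha_j/2)} .$$

No argument $\varphi_y$ lies strictly between $\varphi_j$ and $\varphi_{j+1}$. So $\Lambda_j(f_y)\le r_y$ for all $y$, with equality for $y=j$. Also $\Lambda_j(Lf(j))=(bt_j-a)r_j$. This gives

$$(8)\qquad Lr=Vr+\nu,\qquad V_j=bt_j-a,\qquad\nu_j=\sum_{y\ne j}L(j,y)\big(r_y-\Lambda_j(f_y)\big)\ge0 .$$

In particular $-Lr\le ar$, and lemma 1 gives

$$r_x-\ell=\sum_y(z(x,y)+K)\,p_y\,(-Lr)(y)\le aK\max r\le\tfrac12\max r .$$

Thus $\max r\le2\ell\le2$, and $1=\|r\|^2\le2\ell^2$.

From (7) we get $\|Vr\|^2=O(\eta)$. Since $Lr$ is centered, (7) and lemma 3 give

$$0\le p(\nu)=(a-bt)\ell-b\sum_j\Big(\ell_j-\frac\ell n\Big)(t_j-t)-\frac{b\ell}n(T-nt)=O(\eta).$$

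Now $r-\ell=-Z(Vr)-Z\nu$ and $|r-\ell|\le1$. Take the scalar product with $r-\ell$. Using the $L^2$ bound of lemma 1 for the first term and the $L^1$ bound for the second, we obtain

$$\|r-\ell\|^2\le8\,\|r-\ell\|\,\|Vr\|+8\,p(\nu).$$

Hence $\|r-\ell\|^2=O(\eta)$. The estimate on $p$ follows from lemma 3 and the identity

$$\ell\,(p_j-1/n)=p_j(\ell-r_j)+(\ell_j-\ell/n).$$

If $\eta=0$, then $r=1$, all $\alpha_j=2\theta_n$, and $\nu=0$. In that case $\Lambda_j(f_y)<r_y$ for $y\ne j,j+1$, so (8) allows only the jumps $j\to j+1$. The equation $Lf=-\lambda f$ shows that their rates are equal. ∎

We say that a function is *close to $f$* if its norm is $O(1)$ and its distance to the line $\mathbb Cf$ is $O(\sqrt\eta)$.

**Lemma 5:** *If $g$ and $g'$ are close to $f$, then*

$$\langle g,Zg'\rangle=w\langle g,g'\rangle+O(\eta),\qquad\langle g,Sg'\rangle=a\langle g,g'\rangle+O(\eta).$$

**Proof:** By lemma 1, the operator $Q=S-tA$ is positive semidefinite and has norm $O(1)$. Since $\langle f,Qf\rangle=a-tb$, we have $\|Qf\|^2\le\|Q\|(a-tb)=O(\eta)$.

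The equation $Zf=wf$ means $(A-b)f=i(S-a)f$. Therefore

$$Qf-(a-tb)f=(1-it)(S-a)f,\qquad(Z^*-\bar w)f=2(S-a)f .$$

It follows that $\|(Z^*-\bar w)f\|=O(\sqrt\eta)$, and then $\|(Z^*-\bar w)g\|=O(\sqrt\eta)$. Write $g'=cf+e$ with $\|e\|=O(\sqrt\eta)$. Then

$$\langle g,(Z-w)g'\rangle=\langle(Z^*-\bar w)g,e\rangle=O(\eta).$$

For the second estimate, exchange $g$ and $g'$, conjugate, and average. ∎

**Proof of theorem 3:** The last assertion is contained in lemma 4. For the first, we construct a polygon for lemma 2 and check that $F$ and $U$ are close to $f$.

By lemma 4 we may assume that $2\pi p_j\le1/2$ for all $j$. So there is $\kappa\in[4,2\pi]$ such that the angles $\beta_j=\arcsin(\kappa p_j)$ have sum $2\pi$. Their mean is $2\theta_n$, hence

$$(9)\qquad\sum_j(\beta_j-2\theta_n)^2\le\sum_j\big(\beta_j-\arcsin(\kappa/n)\big)^2=O(\eta).$$

Inscribe in the unit circle a polygon with successive central angles $\beta_j$. Its area is $\mathcal A=\kappa/2$, and $\sin\beta_j=2\mathcal Ap_j$, as lemma 2 requires. With the notation of that lemma,

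$$(10)\qquad|F_j|=\frac\kappa{\cos(\beta_j/2)},\qquad u_j=-\frac i\kappa\cos^2(\beta_j/2)\,F_j .$$

By (9) and Taylor's formula,

$$(11)\qquad\|F\|^2=2\kappa\sum_j\tan(\beta_j/2)=2\kappa nt+O(\eta).$$

Consider, on centered functions, the Hermitian form

$$\mathcal W(g)=\|g\|^2-4nt\,\mathcal A(g).$$

It is nonnegative by (3). On the hyperplane $\hat g(1)=0$, formula (4) gives $\mathcal W(g)\ge(1-nt/2\pi)\|g\|^2\ge\|g\|^2/3$. So its second eigenvalue is at least $1/3$, and every centered $g$ lies within distance $\sqrt{3\mathcal W(g)}$ of the line spanned by a first eigenvector.

Lemmas 3 and 4 give $\mathcal W(f)=O(\eta)$, and (11) gives $\mathcal W(F)=O(\eta)$. Since $\|f\|=1$ and $\eta$ is small, $F$ is close to $f$.

By (9) and (10), $u$ is within distance $O(\sqrt\eta)$ of the centered function $-i\kappa^{-1}\cos^2\theta_n\,F$. Hence $u$ is close to $f$, and $\xi:=p(u)/\mathcal A$ is $O(\sqrt\eta)$. Choose $\varepsilon_j=\xi\times u_j$. For $\eta$ small,

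$$|\varepsilon_{j+1}-\varepsilon_j|\le|\xi|\,\max|F|\,\frac{p_j+p_{j+1}}2\le\frac{p_j+p_{j+1}}2 .$$

Green's formula on the polygon gives

$$\sum_jp_j\varepsilon_jF_j=\oint(\xi\times v)\,dv=-\mathcal A\xi .$$

So $U=u+\varepsilon F$ is centered and close to $f$. Moreover $\operatorname{Im}\langle U,F\rangle=\sum_jp_j\,u_j\times F_j=\kappa$.

Lemmas 2 and 5 now give $b\|F\|^2\le2\kappa K+2\kappa a+O(\eta)$. With (11), we conclude that

$$K\ \ge\ nt\cos\theta-\sin\theta-O(\eta)\ \ge\ (n-1)\sin\theta_n-O(\eta).\qquad∎$$

## IV) Proof of theorem 1.

### A) Continuous case:

We begin with (a). Let $\lambda\neq0$ be an eigenvalue of $-L$, with $\operatorname{Re}\lambda=|\lambda|\sin\theta$ and $\theta_n\le\theta\le\pi/2$. If $\theta\ge5\theta_n$, lemma 1 gives

$$K\operatorname{Re}\lambda\ \ge\ \sin\theta\ \ge\ \frac{10}n\ >\ (n-1)\sin^2\theta_n .$$

Otherwise $\eta=\theta-\theta_n<4\pi/n$. For $n$ large, theorem 3 applies, and $\sin\theta\ge\sin\theta_n+\eta/2$. Thus

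$$\begin{aligned}K\operatorname{Re}\lambda&\ge\big((n-1)\sin\theta_n-C\eta\big)\big(\sin\theta_n+\eta/2\big)\\&=(n-1)\sin^2\theta_n+\eta\,\big(\pi/2+O(1/n)\big).\end{aligned}$$

For $n\ge n_0$ the coefficient of $\eta$ is positive, which proves the inequality. Equality requires $\eta=0$ and $K|\lambda|=(n-1)\sin\theta_n<4$, and then the chain is a uniform cycle by theorem 3. The converse follows from the values given in section I.

We turn to (b). A real eigenvalue satisfies $K\lambda\ge1$ by lemma 1. Let $\lambda$ be nonreal, normalized by $|\lambda|=1$, and put $a=\operatorname{Re}\lambda\ge\sin\theta_n$. The pair $\lambda,\bar\lambda$ contributes $6-4a^2$ to the left side of theorem 2, so that

$$(aK)^2\ge a^2(6-4a^2).$$

The right side is concave in $a^2$ and equals 2 at $a=1$. This gives the bound for general $n$.

If $n\le7$, there are at most four other $w_j$, and their real parts have sum $K-2a$. Theorem 2 then gives

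$$K^2-\tfrac14(K-2a)^2\ \ge\ 6-4a^2 .$$

The left side is increasing in $K\ge0$. If $K<1/a$, replacing $K$ by $1/a$ yields $(6a^2-1)(2a^2-3)>0$, that is, $a^2<1/6$. This is impossible, because $\sin^2(\pi/7)>0.18$.

### B) Discrete case:

Every eigenvalue $\zeta\ne1$ of $P$ satisfies $\operatorname{Re}\frac1{1-\zeta}\ge\frac12$. This gives the known inequality $n\le M$, where $M=2K+1$ (see [10]).

The function $\Psi(x)=(x-1)\sin^2(\pi/x)$ tends to zero at infinity. It is strictly decreasing for $x\ge4$, since there

$$\frac{x\Psi'(x)}{\Psi(x)}=\frac x{x-1}-\frac{2\pi}x\cot\frac\pi x\ \le\ \frac43-\frac\pi2<0 .$$

We may assume $n_0\ge4$. If $n\ge n_0$, part (a) gives $\gamma K\ge\Psi(n)\ge\Psi(M)$. If $n<n_0$, lemma 1 gives $\gamma K\ge\sin(\pi/n_0)$, which exceeds $\Psi(M)$ once $K\ge K_0$. In both cases

$$\gamma\ \ge\ \frac{\Psi(M)}K=1-\cos\frac{2\pi}{2K+1},$$

which is the inequality of (c). Equality holds exactly when $n=M\ge n_0$ and $P-I$ is a uniform cycle. Its rate is then $(n-1)/(2K)=1$, so $P$ is a cyclic permutation matrix. ∎
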